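# The Value of Knowing the Batch Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao and Wu studied online learning when an adversary dictates the update times. For online convex optimization, experts and adversarial bandits, they showed that the regret scales with the 2-norm $\|b\|_2$ of the batch lengths and that knowing the schedule does not help. We determine how far these two facts extend.

The first is very general. Consider any problem whose feedback can be imitated by zero-regret outcomes, such as a noisy bandit problem over any loss class that contains the constants. Suppose that its unbatched regret at sufficiently high confidence is at most $R(n)$, where $R$ grows at least like a square root. We prove that a learner who does not know the schedule can guarantee regret $\widetilde O((T/n)R(n))$ with $n=T^2/\|b\|_2^2$. This is the cost of $n$ equal batches announced in advance. The theorem uses the unbatched guarantee as a black box, and it gives 2-norm bounds for contextual, linear and convex bandits.

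The second fact fails in general. We classify all finite partial monitoring games under arbitrary schedules. In every hard game, a learner who knows the schedule has optimal regret $\Theta(\|b\|_{3/2})$, and the worst-case price of not knowing it is $\Theta(T^{1/12})$. In every other game the price is constant.

## 1 Introduction

A learning system often has no control over when it may revise its decisions. Qiao and Wu [QW26] model this by letting the environment cut the horizon into batches of lengths $b_1,\dots,b_B$. In their three adversarial problems, the regret is governed by $\|b\|_2$. It also makes no difference whether the learner is *batch-aware* (told the schedule) or *batch-oblivious* (not told). They propose the 2-norm as a starting point for richer models, including contextual bandits.

Their upper bounds reopen the analyses of specific algorithms and track the batch lengths through a second-order term. A general problem offers no such analysis, and the obvious black-box reductions fall short. An oblivious learner cannot run one algorithm per batch length, because it must act before it learns the length. It can pass batch $j$ to a single algorithm with probability $b_j/b_{\max}$, but then it pays as if all batches had length $b_{\max}$. If $T^{1/3}$ batches of length $T^{1/3}$ are hidden among unit batches, this turns a $\sqrt T$ rate into $T^{2/3}$, although $\|b\|_2=O(\sqrt T)$.

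Our contributions are as follows. Section 1.1 gives the model and Section 1.2 the precise statements.

- We convert an unbatched high-probability guarantee into a batch-oblivious one that depends on the schedule through $\|b\|_2$. The conversion needs one condition on the feedback, and this condition cannot be dropped.
- Under the same condition, we characterize the batch-aware regret on every schedule. For problems with square-root regret, knowing the schedule is worth only logarithmic factors.
- For every finite partial monitoring game, we determine both regrets up to constants. In the hard games they differ polynomially.

### 1.1 Problem Setup

**Online problems.** A problem has a finite set of actions, a set of $N$ comparators, and a set of outcomes. Against outcome $z$, action $a$ loses $\ell(a,z)\in[0,1]$ and comparator $\pi$ loses $\ell(\pi,z)\in[0,1]$. Write $r_\pi(a,z)=\ell(a,z)-\ell(\pi,z)$.

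The feedback consists of a *context* $c(z)$, which does not depend on the action, and a *signal* $o\sim\sigma(\cdot\mid a,z)$. Both take finitely many values, and the context may be constant. We denote the law of the feedback by $\Phi(a,z)$. All these maps extend linearly to distributions.

Let $V_\delta(n)$ be the least $v$ such that, in the unbatched $n$-round game, some learner ensures $\max_\pi\sum_t r_\pi(a_t,z_t)\le v$ with probability at least $1-\delta$ against every adaptive adversary.

**The batched game.** As in the adversarial bandit model of [QW26], the learner holds one action for a whole batch. In batch $j$ it picks $a_j$. Simultaneously, the adversary picks the length $b_j$ and the outcomes of the batch, based on all earlier play. The learner then sees $b_j$ and the feedback of one uniformly random round of the batch.

The horizon $T=\sum_jb_j\ge2$ is known, and the regret is summed over all $T$ rounds. A batch-aware learner faces a fixed schedule that it is given in advance. We write $b_{(k)}$ for the $k$-th largest length.

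**Definition 1.** A problem has *$K$-decoys* if every context $c$ has an outcome $z_c$, with $c(z_c)=c$, such that

1. $r_\pi(a,z_c)=0$ for all $a$ and $\pi$;
2. $\sigma(o\mid a,z)\le K\,\sigma(o\mid a,z_c)$ for all $a$, all $o$, and all $z$ with $c(z)=c$.

For example, take any class of $[0,1]$-valued loss functions containing the constant $1/2$, and let the signal be a Bernoulli variable with mean $\ell(a,z)$. The constant is a 2-decoy. A learner who sees its cumulative batch loss, as in [QW26], can generate this signal itself. The same construction works context by context for contextual bandits.

### 1.2 Our Results

#### 1.2.1 General Problems

**Batch-Oblivious Setting.** Fix $\delta\in(0,1)$ and put
$$\Lambda=\ln(432NT^2/\delta),\qquad \Gamma=234\,\Lambda\,\lceil\log_2(108T)\rceil.\tag{1}$$
Call a concave function $R$ on $(0,\infty)$ *admissible* if $R(x)\ge\sqrt{\Gamma x}$ for all $x$, and $R(n)\ge V_{e^{-\Gamma}}(n)$ for all integers $n\le12T$.

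**Theorem 1.** *Let a problem have $K$-decoys and let $R$ be admissible. There is a batch-oblivious learner such that, against every adversary, with probability at least $1-\delta$,*
$$\mathrm{Reg}\le O(K\log T)\cdot\frac{T}{n_{\rm eff}}R(n_{\rm eff}),\qquad n_{\rm eff}=\frac{T^2}{\|b\|_2^2}.$$
*More strongly, any set $D$ of batches may be written off:*
$$\mathrm{Reg}\le O(K\log T)\cdot\min_{D\subseteq[B]}\Big\{\sum_{j\in D}b_j+\frac{T}{n_D}R(n_D)\Big\},\qquad n_D=\frac{T^2}{\sum_{j\notin D}b_j^2}.\tag{2}$$
*The constants are universal. The second term is read as $0$ when $D=[B]$.*

A schedule of $n$ equal batches has $n_{\rm eff}=n$. On it, even an aware learner pays $(T/n)V_\delta(n)$, since the adversary can keep the outcome fixed within each batch. So among schedules of a given length and 2-norm, the known uniform one is the hardest, up to logarithms and the gap between $R$ and $V_\delta$.

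The hypothesis on the feedback is needed.

**Proposition 1.** *There is a problem with two comparators and $V_\delta(n)=O(\sqrt{n\log(2/\delta)})$ in which every batch-oblivious learner has expected regret $\Omega(T^{2/3})$ on some schedule with $\|b\|_2^2\le2T$.*

**Batch-Aware Setting.** An aware learner can separate the batches by length, which gives a simpler formula.

**Proposition 2.** *Under the hypotheses of Theorem 1, on every schedule, the optimal batch-aware regret at confidence $1-\delta$ lies between $\max_kb_{(k)}V_\delta(k)$ and $O(\log T)\max_kb_{(k)}R(k)$.*

**Corollary 1.** *If $R(x)=\sqrt{\Psi x}$ is admissible, the learner of Theorem 1 has regret $O(K\log T)\sqrt\Psi\,\|b\|_2$. If also $V_\delta(n)\ge c\min\{n,\sqrt{\Psi n}\}$ for $n\le T$, then on every schedule this learner is within a factor $O(K\log^2T/c)$ of the best batch-aware learner.*

Known unbatched bounds now transfer directly.

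- *Contextual bandits with $k$ arms and $N$ policies.* Here an action is a map from contexts to arms. EXP4.P gives $V_\delta(n)=O(\sqrt{kn\log(N/\delta)})$ [BLL+11]. The oblivious regret is therefore $\widetilde O(\sqrt{k\log N}\,\|b\|_2)$.
- *Structured bandits on $N$ actions.* For every $\gamma>0$, [FRSS22, Theorem 2.1] and Azuma's inequality give $V_\delta(n)\le n\,\mathsf{dec}_\gamma+O(\gamma\log(N/\delta)+\sqrt{n\log(2/\delta)})$. Here $\mathsf{dec}_\gamma$ is the decision-estimation coefficient of the convex hull of the class. In dimension $d$, it is $O(d/\gamma)$ for linear losses and $\widetilde O(d^4/\gamma)$ for Lipschitz convex losses [FKQR21, Lat20]. On a net with $\log N=O(d\log T)$, the oblivious regret is $\widetilde O(d\,\|b\|_2)$ and $\widetilde O(d^{2.5}\|b\|_2)$, respectively.

#### 1.2.2 Partial Monitoring

A *finite partial monitoring game* has finitely many outcomes and deterministic signals, and its comparators are its actions. Without batches, such a game is trivial, easy, hard or hopeless, with minimax regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ [BFP+14, LS20]. For these games we assume no decoys. We measure expected regret against outcome sequences and schedules fixed in advance. Define
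$$\omega(b)=\min_{D\subseteq[B]}\Big\{\sum_{j\in D}b_j+\Big(T\sum_{j\notin D}b_j^2\Big)^{1/3}\Big\}.$$
This is the minimum in (2) for $R(x)=x^{2/3}$.

The *price of obliviousness* is the least $\kappa$ such that one oblivious learner is within a factor $\kappa$ of the aware optimum on all schedules of length $T$.

**Theorem 2.** *Up to constants depending only on the game, the optimal regrets are as follows.*

| Game | Batch-aware | Batch-oblivious | Price |
|---|---|---|---|
| trivial | $0$ | $0$ | none |
| easy | $\lVert b\rVert_2$ | $\lVert b\rVert_2$ | $1$ |
| hard | $\lVert b\rVert_{3/2}$ | $\omega(b)$ | $T^{1/12}$ |
| hopeless | $T$ | $T$ | $1$ |

*The aware bounds hold for every schedule. One oblivious learner attains the oblivious bound on every schedule. Conversely, for every schedule, every oblivious learner incurs this bound on some reordering of it, even if it is told the multiset of lengths.*

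For instance, hide $T^{1/4}$ batches of length $\sqrt T$ among unit batches. In any hard game, the regret is then $\Theta(T^{2/3})$ if their positions are known and $\Theta(T^{3/4})$ if they are not.

### 1.3 Related Work

**Batches and Delays.** The closest work is [QW26]. Its doubling trick applies once a bound $O(A/\eta+D\eta\|b\|_2^2)$ is known for all schedules, whereas Theorem 1 starts from an unbatched guarantee. Section 3 adapts that trick. In [PRCS16, GHRZ19, EKMM21] the learner designs the batches. Reductions for delayed feedback [JGS13, RAR26] are designed for learners that may change their action while waiting. The form of (2) follows the skipping bounds of [ZS20].

**Scale-Free Learning.** Batch lengths act as loss scales. Algorithms that adapt to such scales are known for online linear optimization [OP18] and multi-armed bandits [CZ23]. They are efficient and need not be shown the scales, but each is specific to its problem. The quantity $n_{\rm eff}$ is Kish's effective sample size [Kis65].

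**Partial Monitoring and Minimax Duality.** The passage to a Bayesian problem follows [BDKP15, LS19], and Hellinger distances are used in a similar role in [FKQR21]. Conditioning on an unlikely event and spreading its entropy cost over time goes back at least to Marton [Mar86]. Appendix C builds on the lower-bound geometry of [BFP+14], the forced exploration of [CLS06], the information ratio of [RV16], and the monotone paths of [LS19].

## 2 Learning with Unknown Weights

The core of Theorem 1 is a *weighted game* with $J$ steps. In step $j$, the adversary picks an outcome $z_j$ and a weight $u_j$ from a fixed finite subset of $[0,\infty)$. Simultaneously, the learner picks $a_j$. The learner then sees the *tag* $s_j=(u_j,c(z_j))$ and a signal $o_j\sim\sigma(\cdot\mid a_j,z_j)$. Its regret is $\max_\pi\sum_ju_jr_\pi(a_j,z_j)$.

Let $\phi(u)=u+Ku^2$. The adversary is *$(n,\Lambda)$-bounded* if it always satisfies $\sum_j\phi(u_j)\le n$ and $\max_j\phi(u_j)\le n/\Lambda$.

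**Lemma 1.** *Suppose the problem has $K$-decoys. Let $n\ge1$ be an integer, $\Lambda\ge\ln(72Nn/\delta)$, $\Gamma\ge234\Lambda\lceil\log_2(36n)\rceil$, and $V=V_{e^{-\Gamma}}(4n)$. Some learner has regret at most $V+4\sqrt{n\Gamma}$, with probability at least $1-\delta$, against every $(n,\Lambda)$-bounded adaptive adversary.*

The learner runs an unbatched algorithm on simulated feedback. A step of weight $u$ is represented by $u$ rounds of its outcome, diluted with $Ku^2$ rounds of decoy. After this dilution, these rounds together carry about as much information as one real signal. If the real regret were large too often, the simulated feedback could be explained by outcomes on which the unbatched algorithm fails.

We write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $H^2\le\min\{2,\mathrm{KL}\}$. By Cauchy–Schwarz,
$$|\mathbb E_Pf-\mathbb E_Qf|\le H(P,Q)\sqrt{2\mathbb E_Pf^2+2\mathbb E_Qf^2}.\tag{3}$$

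**Reduction to a known adversary.** The learner has finitely many deterministic strategies. By the minimax theorem, it suffices to prove Lemma 1 against a known, finitely supported mixture of deterministic adversaries. All probability spaces below are then finite.

Let $\mathcal A$ attain $V$ in the unbatched $4n$-round game. Let $q_i$ be its action distribution in round $i$, as a function of its earlier actions and feedback.

**The learner.** Let $\xi_j$ denote the simulated actions and feedback generated in step $j$. Let $\mathcal F_j$ be the *visible history* $(\xi_i,a_i,s_i,o_i)_{i\le j}$. The law $P$ of the play is defined one step at a time.

Given $\mathcal F_{j-1}$, let $P_j$ be the law of $s_j$, and let $x_{j,s}$ be the law of $z_j$ given also $s_j=s$. Sums over $s$ range over pairs $s=(u,c)$. Define a clock by
$$\tau_j=\sum_sP_j(s)\phi(u),\qquad\theta_j=\tau_1+\dots+\tau_j.$$
Step $j$ is *live* if $\tau_j>0$ and $\theta_j\le4n$. For a live step, define the outcome distribution
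$$\mu_j=\frac1{\tau_j}\sum_sP_j(s)\big(u\,x_{j,s}+Ku^2z_c\big),\tag{4}$$
where $z_c$ stands for a point mass. Let $w_{ij}$ be the length of $(i-1,i]\cap(\theta_{j-1},\theta_j]$, and put $\tilde\mu_i=\sum_{j\text{ live}}w_{ij}\mu_j$.

> **Algorithm 1: Simulation with Decoys (step $j$).**
> 1. If the step is not live, play a fixed action and skip the remaining lines.
> 2. For each integer $i\in(\theta_{j-1},\theta_j]$ in increasing order, draw $\tilde a_i\sim q_i$ and give $\mathcal A$ feedback drawn from $\Phi(\tilde a_i,\tilde\mu_i)$.
> 3. Play $a_j\sim p_j:=\sum_iw_{ij}q_i/\tau_j$.

After line 2, every $q_i$ with $w_{ij}>0$ is determined. For the analysis only, after step $J$ we fill the unused part of $(0,4n]$ with a fixed decoy, add it to the corresponding $\tilde\mu_i$, and let $\mathcal A$ finish.

The clock rarely runs out. The variables $\phi(u_j)\Lambda/n$ lie in $[0,1]$, and $e^{-x}\le1-x/2$ on this interval. Hence $\exp\big(\frac\Lambda n\sum_{i\le j}(\tau_i/2-\phi(u_i))\big)$ is a supermartingale. Markov's inequality gives $P(\theta_J>4n)\le e^{-\Lambda}\le\delta/2$.

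**Conditioning on failure.** Suppose that the learner fails with probability greater than $\delta$. Then for some comparator $\pi$, the event
$$E=\Big\{\sum_ju_jr_\pi(a_j,z_j)>V+4\sqrt{n\Gamma},\ \ \theta_J\le4n\Big\}$$
satisfies
$$P(E)\ge\frac{\delta}{2N}\ge36n\,e^{-\Lambda}.\tag{5}$$
Write $r=r_\pi$ and $P'=P(\cdot\mid E)$, with expectation $\mathbb E'$.

Define $P'_j$ and $x'_{j,s}$ from $P'$ as we defined $P_j$ and $x_{j,s}$ from $P$. If the conditioning event is $P'$-null, set $x'_{j,s}=x_{j,s}$. Let $\mu'_j$ be (4) with $x'_{j,s}$ in place of $x_{j,s}$, **keeping the weights $P_j(s)$**. Define $\tilde\mu'_i$ from the $\mu'_j$ as before. For live $j$, put
$$g_j(a)=\tau_j\,\chi^2\big(\Phi(a,\mu_j)\,\|\,\Phi(a,\mu'_j)\big),\qquad h_j=\sum_ap_j(a)g_j(a),$$
and put $h_j=0$ otherwise. We track two sums:
$$X=\sum_{j\text{ live}}\tau_j\,r(p_j,\mu'_j)=\sum_{i=1}^{4n}r(q_i,\tilde\mu'_i),\qquad Y=\sum_jh_j.$$
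The two forms of $X$ agree by bilinearity, since decoys have zero regret. The sum $X$ is the regret of $\mathcal A$ under the alternative outcomes, and $Y$ measures how visible the change of outcomes is.

**Lemma 2.** *For every live $j$ and every action $a$,*
$$g_j(a)\le4\sum_sP_j(s)\,H^2\big(\sigma(\cdot\mid a,x_{j,s}),\sigma(\cdot\mid a,x'_{j,s})\big)\le8.$$

*Proof.* The decoy terms cancel in the numerator of the $\chi^2$-divergence. Keep only the decoy terms in its denominator, and apply $(\sum\alpha_s)^2/\sum\beta_s\le\sum\alpha_s^2/\beta_s$ within each context. This gives
$$g_j(a)\le\sum_{s:\,u>0}P_j(s)\sum_o\frac{u^2\big(\sigma(o\mid a,x_{j,s})-\sigma(o\mid a,x'_{j,s})\big)^2}{Ku^2\,\sigma(o\mid a,z_c)}.$$
The factors $u^2$ cancel. Finally, $(p-p')^2=(\sqrt p-\sqrt{p'})^2(\sqrt p+\sqrt{p'})^2$, and by Definition 1 the last factor is at most $4K\sigma(o\mid a,z_c)$. ∎

The guarantee of $\mathcal A$ makes it unlikely that $X$ is large while $Y$ is small.

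**Lemma 3.** *For every $y\ge0$, the event $S=\{X>V+\sqrt{8n\Gamma},\ Y\le y\}$ satisfies $P(S)^2\le2e^{y-\Gamma}$.*

*Proof.* Define a law $Q$ on the visible variables, including the final simulated rounds. The simulated feedback in round $i$ is drawn from $\Phi(\tilde a_i,\tilde\mu'_i)$. Every other variable keeps its $P$-conditional law given the visible past. The two laws have the same support, by Lemma 2 and because $x'_{j,s}\ll x_{j,s}$.

Under $Q$, the algorithm $\mathcal A$ faces a legitimate adaptive adversary. This adversary generates the variables $(a_j,s_j,o_j)$ privately and plays $\tilde z_i\sim\tilde\mu'_i$. It can do so because $\mu'_j$ is $\mathcal F_{j-1}$-measurable, so $\tilde\mu'_i$ is fixed before $\tilde a_i$ is drawn.

Thus $\sum_ir(\tilde a_i,\tilde z_i)\le V$ except with probability $e^{-\Gamma}$. By the Azuma–Hoeffding inequality, $X$ exceeds this sum by more than $\sqrt{8n\Gamma}$ with probability at most $e^{-\Gamma}$. Hence $Q(S)\le2e^{-\Gamma}$.

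The likelihood ratio $L=dP/dQ$ has one factor per simulated round. Under $P$, given the visible past before round $i$, that factor has mean $1+\chi_i$, where
$$\chi_i=\sum_aq_i(a)\,\chi^2\big(\Phi(a,\tilde\mu_i)\,\|\,\Phi(a,\tilde\mu'_i)\big).$$
Therefore $\mathbb E_P[Le^{-\sum_i\chi_i}]\le1$. By joint convexity of $\chi^2$,
$$\sum_i\chi_i\le\sum_{i,j,a}w_{ij}\,q_i(a)\,g_j(a)/\tau_j=Y.$$
So $\mathbb E_P[L\mathbf 1_S]\le e^y$. Cauchy–Schwarz now gives
$$P(S)^2\le\mathbb E_P[L^{-1}\mathbf 1_S]\;\mathbb E_P[L\mathbf 1_S]\le Q(S)\,e^y.\qquad∎$$

Conditioned on failure, however, $X$ is large on average and $Y$ is almost always small.

**Lemma 4.** *Let $y=232\Lambda\lceil\log_2(36n)\rceil$. Then*
$$\mathbb E'X\ge V+4\sqrt{n\Gamma}-10\sqrt{n\Lambda}\qquad\text{and}\qquad P'(Y>y)\le\frac1{18n}.$$

*Proof.* Fix $j$ and a history $\mathcal F_{j-1}$ of positive $P'$-probability. Consider three laws of $(u_j,z_j,\xi_j,a_j,o_j)$.

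- $M$ is the conditional law under $P$. It factors as $\rho(u,z)\,\lambda(\xi,a)\,\sigma(o\mid a,z)$.
- $M'$ is the conditional law under $P'$. Let $\rho'$ be its $(u,z)$-marginal.
- $M''$ is $\rho'(u,z)\,\lambda(\xi,a)\,\sigma(o\mid a,z)$.

A bar denotes the marginal on the visible variables $(s,\xi,a,o)$. Put
$$\alpha_j=\mathrm{KL}(M'\|M''),\qquad\beta_j=\mathrm{KL}(\bar M'\|\bar M),\qquad\kappa_j=\alpha_j+\beta_j.$$

**The entropy budget.** We claim that
$$\mathbb E'\Big[\sum_{i\ge j}\kappa_i\,\Big|\,\mathcal F_{j-1}\Big]\le2\ln\frac1{P(E\mid\mathcal F_{j-1})}.\tag{6}$$
Given $\mathcal F_{j-1}$, the divergence of $P'$ from $P$ equals $\ln(1/P(E\mid\mathcal F_{j-1}))$. The chain rule along the visible history bounds the expected sum of the $\beta_i$ by this quantity.

For the $\alpha_i$, let $\mathcal G_i$ consist of $\mathcal F_i$ and the identity of the deterministic adversary. Then $(u_i,z_i)$ is $\mathcal G_{i-1}$-measurable. Under $P$, the law of $(\xi_i,a_i,o_i)$ given $\mathcal G_{i-1}$ depends only on $(\mathcal F_{i-1},z_i)$. By convexity of KL,
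$$\alpha_i\le\mathbb E'\Big[\mathrm{KL}\big(P'(\xi_i,a_i,o_i\mid\mathcal G_{i-1})\,\|\,P(\xi_i,a_i,o_i\mid\mathcal G_{i-1})\big)\,\Big|\,\mathcal F_{i-1}\Big].$$
The chain rule along $(\mathcal G_i)$ completes the proof of (6).

**The mean of $X$.** On $E$, a step that is not live has $\tau_j=0$ and hence $u_j=0$. For a live step, let
$$\Delta_j=u_jr(a_j,z_j)-\sum_sP_j(s)\,u\,r(p_j,x'_{j,s}),\qquad v_j=\sum_s\big(P_j(s)+P'_j(s)\big)u^2.$$
The sum subtracted in $\Delta_j$ is the $j$-th term of $X$. Let $\bar p$ be the law of $a_j$ under $\lambda$. By (3),
$$\mathbb E_{M''}\Delta_j=\sum_s\big(P'_j(s)-P_j(s)\big)\,u\,r(\bar p,x'_{j,s})\le\sqrt{2\beta_jv_j}.$$
The second moment of $\Delta_j$ is at most $2v_j$ under both $M'$ and $M''$. Applying (3) again,
$$\mathbb E_{M'}\Delta_j\le\sqrt{2\beta_jv_j}+\sqrt{8\alpha_jv_j}\le\sqrt{10\kappa_jv_j}.$$
We have $\mathbb E'\sum_jv_j\le4n+n$. By (5) and (6), $\mathbb E'\sum_j\kappa_j\le2\Lambda$. Cauchy–Schwarz gives $\mathbb E'\sum_j\Delta_j\le10\sqrt{n\Lambda}$. With the definition of $E$, this proves the first claim.

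**The tail of $Y$.** For a live step, let $\hat M$ be the law $P_j(s)\,\lambda(\xi,a)\,\sigma(o\mid a,x'_{j,s})$. It differs from $\bar M''$ only in the law of $s$, so $H(\bar M'',\hat M)\le\sqrt{\beta_j}$. The triangle inequality through $\bar M'$ and $\bar M''$ gives
$$H^2(\bar M,\hat M)\le\big(2\sqrt{\beta_j}+\sqrt{\alpha_j}\big)^2\le5\kappa_j.$$
By Lemma 2, $\mathbb E_Mh_j\le4H^2(\bar M,\hat M)\le20\kappa_j$. Pointwise, $\bar M'\le2\bar M+2(\sqrt{\bar M'}-\sqrt{\bar M})^2$. Since $0\le h_j\le8$,
$$\mathbb E_{M'}h_j\le40\kappa_j+16\beta_j\le56\kappa_j.\tag{7}$$

Let $\zeta$ be the first $j$ with $P(E\mid\mathcal F_{j-1})<e^{-\Lambda}$, or $\infty$ if there is none. By (5),
$$P'(\zeta\le J)\le e^{-\Lambda}/P(E)\le1/(36n).$$
By (6) and (7), at every time, the remaining part of $\sum_{j<\zeta}h_j$ has conditional $P'$-mean at most $112\Lambda$. It therefore exceeds $224\Lambda$ with conditional probability at most $1/2$.

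Apply this at the successive times when the partial sum first exceeds a multiple of $224\Lambda+8$. Since increments are at most $8$,
$$P'\Big(\sum_{j<\zeta}h_j>k(224\Lambda+8)\Big)\le2^{-k}.$$
Taking $k=\lceil\log_2(36n)\rceil$ proves the second claim. ∎

*Proof of Lemma 1.* Since $|X|\le4n$, we have $P'(X>\mathbb E'X-1)\ge1/(8n+1)\ge1/(9n)$. Since $\Gamma\ge234\Lambda$, Lemma 4 gives $\mathbb E'X-1\ge V+\sqrt{8n\Gamma}$.

With $y$ as in Lemma 4, the event $S$ of Lemma 3 therefore has $P'(S)\ge1/(18n)$. By (5), $P(S)\ge2e^{-\Lambda}$. But $\Gamma\ge y+2\Lambda$, so Lemma 3 gives $P(S)\le\sqrt2\,e^{-\Lambda}$. This is a contradiction, so the learner fails with probability at most $\delta$. ∎

## 3 A Doubling Trick with Skipping

*Proof of Theorem 1.* Put $U(\nu)=TR(\nu)/\nu$. As $R$ is positive and concave, $U$ is nonincreasing and $U(\nu/x)\le xU(\nu)$ for $x\ge1$. The *levels* are $\nu=T,T/2,T/4,\dots$. A list of batches *passes* level $\nu$ if
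$$\sum_j\min\Big\{\frac{b_j}{U(\nu)},\ \frac{K\nu b_j^2}{T^2}\Big\}\le2.\tag{8}$$
A batch is *long* at level $\nu$ if the first entry of its minimum is strictly smaller than the second.

The learner starts at level $T$. Whenever the batches seen so far fail the current level, it halves $\nu$ until they pass and starts a new epoch. If $\nu\le\Gamma$, then $U(\nu)\ge T$. In that case every list passes, and any play has regret at most $U(\nu)$. In particular, there are at most $1+\log_2T$ epochs.

**Regret within an epoch.** Let $\nu>\Gamma$, and put $m=T/\nu$ and $n=\lceil3\nu\rceil\le3T$. Run a fresh copy of the learner of Lemma 1, with $J=T$ and failure probability $\delta/(2T)$. The parameters (1) satisfy its hypotheses. Long batches get weight $0$, and the others get $u_j=b_j/m$. The outcome $z_j$ is that of the sampled round.

In the analysis, also give weight $0$ to the batch that ends the epoch and to all later steps. This defines a legitimate adversary, because $b_j$ is chosen without seeing $a_j$. We have $\sum_ju_j\le\nu$, and (8) gives $\sum_jKu_j^2\le2\nu$. A batch that is not long satisfies
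$$u_j\le\frac{\nu}{KR(\nu)}\le\frac1K\sqrt{\nu/\Gamma},$$
so $\phi(u_j)\le2\nu/\Gamma\le n/\Lambda$. The adversary is thus $(n,\Lambda)$-bounded.

Next, replace the sampled outcomes by the batch averages. By Azuma–Hoeffding, this raises the weighted regret by at most $\sqrt{2n\Lambda}$, except with probability $Ne^{-\Lambda}\le\delta/(2T)$. The batches with positive weight therefore contribute at most
$$m\big(R(4n)+4\sqrt{n\Gamma}+\sqrt{2n\Lambda}\big)=O(U(\nu)).$$
By (8), the long batches contribute at most $2U(\nu)$.

The batch that ends the epoch belongs to a list that passes the next level $\nu'$. Its length is thus at most $\max\{2U(\nu'),T\sqrt{2/\nu'}\}=2U(\nu')$.

**Summing over epochs.** With probability at least $1-\delta$, the total regret is $O(\log T)\,U(\nu_{\rm last})$, where $\nu_{\rm last}$ is the final level.

Fix $D$. If $n_D>2T$, then $\sum_{j\in D}b_j>T/2$ and (2) is trivial. Otherwise, let $\nu^*$ be the largest level with $U(\nu^*)\ge\sum_{j\in D}b_j$ and $\nu^*\le n_D/K$. The whole schedule passes $\nu^*$, so $\nu_{\rm last}\ge\nu^*$. By maximality, either $\nu^*\ge n_D/(2K)$ or $U(2\nu^*)<\sum_{j\in D}b_j$. In both cases,
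$$U(\nu^*)\le2K\,U(n_D)+2\sum_{j\in D}b_j.$$
This proves (2). ∎

## References

- [BDKP15] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- [BFP+14] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
- [BLL+11] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- [CLS06] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
- [CZ23] M. Chen, X. Zhang. Improved algorithms for adversarial bandits with unbounded losses. arXiv:2310.01756.
- [EKMM21] H. Esfandiari, A. Karbasi, A. Mehrabian, V. Mirrokni. Regret bounds for batched bandits. AAAI, 2021.
- [FKQR21] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
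- [FRSS22] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- [GHRZ19] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- [JGS13] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- [Kis65] L. Kish. *Survey Sampling*. Wiley, 1965.
- [Lat20] T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475.
- [LS19] T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
- [LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
- [OP18] F. Orabona, D. Pál. Scale-free online learning. *Theoret. Comput. Sci.*, 2018.
- [PRCS16] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
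- [QW26] M. Qiao, K. Wu. Adversarially batched online learning. arXiv:2611.17500.
- [RAR26] A. Ryabchenko, I. Attias, D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.
- [RV16] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- [ZS20] J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS, 2020.

## Appendix

## A Discussion

Theorem 1 obtains its learner from the minimax theorem, so it does not give an efficient algorithm. It also requires an unbatched guarantee with failure probability $e^{-\Gamma}$, and it does not address rates below $\sqrt{\Gamma n}$. We do not know whether a bound on expected regret would suffice.

Theorem 2 shows that the expression in (2) is the correct oblivious rate in all hard games. For other problems with regret above $\sqrt n$, it remains open to decide which of them have a polynomial price of obliviousness.

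## B Batch-Aware Bounds

*Proof of Proposition 2.* For the lower bound, embed the unbatched $k$-round game in the $k$ longest batches. In each of them, play the unbatched outcome for $b_{(k)}$ rounds and the decoy of its context in the remaining rounds. Play a fixed decoy in all other batches. An unbatched learner can simulate the resulting feedback, and the batched regret is exactly $b_{(k)}$ times the unbatched regret.

For the upper bound, let $n_i$ be the number of batches with length in $(2^{i-1},2^i]$. Run one unbatched learner with horizon $n_i$ on these batches. After batch $j$, give it the real feedback with probability $b_j/2^i$, and feedback from a fixed decoy otherwise. By its guarantee and Azuma–Hoeffding, this class contributes $O(2^iR(n_i))$, except with probability $(N+1)e^{-\Gamma}$. Finally, $2^i\le2b_{(n_i)}$, and there are $O(\log T)$ classes. ∎

*Proof of Corollary 1.* The first claim is Theorem 1. For the second, put $M=\max_kb_{(k)}\min\{k,\sqrt{\Psi k}\}$, and let $D$ consist of the $\lfloor\Psi\rfloor$ longest batches. Then
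$$\sum_{j\in D}b_j\le M(1+\ln T),\qquad\Psi\sum_{j\notin D}b_j^2\le M^2(1+\ln T).$$
So (2) is $O(KM\log^2T)$, while the aware regret is at least $cM$ by Proposition 2. ∎

## C Partial Monitoring

We use the following definitions and facts from [LS20, Chapter 37]. Let the game have $k$ actions, with loss vectors $\ell_a$ and deterministic signals $\sigma(a,z)$.

- The *cell* $C_a$ is the set of outcome distributions for which $a$ is optimal. An action is *Pareto optimal* if its cell is full-dimensional. These cells cover the simplex.
- Two Pareto optimal actions are *neighbors* if their cells meet in codimension one. Up to duplicate loss vectors, the neighbor graph is connected.
- For neighbors $a,a'$, let $\mathcal N_{aa'}=\{e:C_a\cap C_{a'}\subseteq C_e\}$. For $e\in\mathcal N_{aa'}$, the vector $\ell_e$ is a convex combination of $\ell_a$ and $\ell_{a'}$.
- A vector is *estimable from* a set $S$ of actions if it has the form $z\mapsto\sum_{e\in S}g(e,\sigma(e,z))$.

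A game without neighbors is trivial: one action is always optimal. Any other game is easy if $\ell_a-\ell_{a'}$ is estimable from $\mathcal N_{aa'}$ for all neighbors $a,a'$. It is hopeless if some such difference is not estimable even from all actions. Otherwise it is hard. Below, $C$ and $G$ denote constants that depend only on the game.

Let $\rho\in(0,T]$ be the unique solution of
$$\sum_j\min\{b_j,\ Tb_j^2/\rho^2\}=\rho.\tag{9}$$
Then $\rho\le\omega(b)\le2\rho$. For the upper bound, take $D=\{j:b_j>\rho^2/T\}$. For the lower bound, let $x$ and $y$ be the two terms of $\omega(b)$ at the optimal $D$. By (9), $\rho\le x+y^3/\rho^2$, which forces $\rho\le x+y$.

### C.1 Upper Bounds

The trivial and hopeless cases are immediate.

**Hard games.** Fix a Pareto optimal $\pi_0$. For each Pareto optimal $\pi$, choose a function $g_\pi$ with $|g_\pi|\le G$ that estimates $\ell_\pi-\ell_{\pi_0}$ from all actions. Given a target $U$, run Hedge on the Pareto optimal actions with learning rate $1/(kGU)$.

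In batch $j$, with probability $\gamma_j$, play a uniformly random action and use the loss estimates $(k\hat b_j/\gamma_j)\,g_\pi(a_j,o_j)$, where $\hat b_j=\min\{b_j,\gamma_jU\}$. Otherwise follow Hedge and use zero estimates. The estimates times the learning rate lie in $[-1,1]$. The second-order bound for Hedge therefore gives expected regret
$$O\Big(U+\sum_j\Big[\frac{\hat b_j^2}{\gamma_jU}+\gamma_jb_j+(b_j-\hat b_j)\Big]\Big).\tag{10}$$

An aware learner takes $U=\|b\|_{3/2}$ and $\gamma_j=\sqrt{b_j/U}$. Then $\hat b_j=b_j$, and (10) is $O(\|b\|_{3/2})$.

An oblivious learner takes $\gamma_j=U/T$. Then (10) is $O(U)$ as long as
$$\sum_j\min\{b_j,\ Tb_j^2/U^2\}\le U.$$
The learner uses the smallest $U\ge1$ in $\{T,T/2,\dots\}$ for which this holds for the batches seen so far, and restarts whenever $U$ changes. The inequality shows that a batch causing a restart has length at most the new $U$. The final $U$ is at most $2\rho$, so the total regret is $O(\rho)$.

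**Easy games.** We show that for every $\eta>0$, some oblivious learner has regret $O(1/\eta+\eta\|b\|_2^2)$ on all schedules of length at most $T$. The doubling trick of [QW26, Theorem 7] converts such a family, for bounded losses, into one learner with regret $O(\|b\|_2)$.

By the minimax theorem, we may assume a known prior on schedules and outcomes. Pad each schedule to $T$ batches with empty ones. Let $\pi^*$ be a Pareto optimal action that is best in hindsight.

Condition on the history before a batch, and let $(b,z)$ be its length and sampled outcome. Let $q$ be the posterior of $\pi^*$, and write $\mathbb E_\pi$ for the expectation given $\pi^*=\pi$. Viewing $z$ as a point mass, put $\bar x=\mathbb E[bz]$ and $x_\pi=\mathbb E_\pi[bz]$. We may assume $\bar x\ne0$, since otherwise the batch is empty. The learner plays from
$$p=\sum_\pi q(\pi)\,\mathrm{Unif}(S_\pi),\qquad S_\pi=\{e:\langle\ell_e,\bar x\rangle\le\langle\ell_\pi,\bar x\rangle\}.$$

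Let $a^*$ be a Pareto optimal action that is optimal for $\bar x$. We claim that $\ell_\pi-\ell_{a^*}$ is estimable from $S_\pi$. Join a generic interior point of $C_\pi$ to a generic interior point $y$ of $C_{a^*}$. The segment crosses a sequence of neighboring cells, and the loss at $y$ decreases along this sequence. Let $y$ tend to the normalization of $\bar x$ along a subsequence on which the sequence of cells is constant. All actions in the sequence then lie in $S_\pi$. By convexity, so do the sets $\mathcal N$ of consecutive pairs. Adding the local estimators proves the claim.

Let $P_{\pi,e}$ and $P_e$ be the laws of $(b,\sigma(e,z))$ with and without conditioning on $\pi^*=\pi$. We have $\sum_ep(e)\langle\ell_e,\bar x\rangle\le\sum_\pi q(\pi)\langle\ell_\pi,\bar x\rangle$ and $\sum_\pi q(\pi)x_\pi=\bar x$. So the expected regret in the batch is at most
$$\sum_\pi q(\pi)\langle\ell_\pi-\ell_{a^*},\bar x-x_\pi\rangle\le G\sum_\pi q(\pi)\sum_{e\in S_\pi}\sum_{b,o}b\,|P_{\pi,e}(b,o)-P_e(b,o)|.$$
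Write $H_{\pi,e}=H(P_{\pi,e},P_e)$. The innermost sum equals
$$(\mathbb E_\pi b-\mathbb Eb)+2\sum_{b,o}b\,(P_e-P_{\pi,e})_+\le|\mathbb E_\pi b-\mathbb Eb|+4H_{\pi,e}\sqrt{\mathbb Eb^2}.$$

Let $I$ be the mutual information between $\pi^*$ and the action and feedback of this batch. Then $I\ge\sum_{\pi,e}q(\pi)p(e)H_{\pi,e}^2$. The two terms are bounded as follows.

- The length is observed under every action. So (3) and Cauchy–Schwarz give $\sum_\pi q(\pi)|\mathbb E_\pi b-\mathbb Eb|\le2\sqrt{I\,\mathbb Eb^2}$.
- For $e\in S_\pi$ we have $p(e)\ge q(\pi)/k$, so $q(\pi)H_{\pi,e}\le\sqrt{kI}$.

The expected regret in the batch is therefore at most $C\sqrt{I\,\mathbb Eb^2}\le C(I/\eta+\eta\,\mathbb Eb^2)$. The expected information over all batches is at most $\ln k$, which gives the required bound.

### C.2 Lower Bounds

Choose neighbors $a,a'$ and a vector $v$ with $\sum_zv_z=0$ and $\langle\ell_{a'}-\ell_a,v\rangle=1$. In a hard game, choose them so that $v$ is orthogonal to every vector estimable from $\mathcal N=\mathcal N_{aa'}$. In a hopeless game, make $v$ orthogonal to every estimable vector. These choices exist because the relevant subspace contains the constants but not $\ell_{a'}-\ell_a$.

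Let $x_0$ lie in the relative interior of $C_a\cap C_{a'}$. It has full support, and every action outside $\mathcal N$ is suboptimal at $x_0$ by at least some $\varepsilon_0>0$.

In environment $\pm$, the outcome of batch $j$ is drawn from $x_0\pm\varepsilon_jv$ and held for the whole batch. Here $0\le\varepsilon_j\le\varepsilon$, where $\varepsilon$ is a small constant. For $e\in\mathcal N$ write $\ell_e=(1-\lambda_e)\ell_a+\lambda_e\ell_{a'}$, and set $\lambda_e=0$ for the other actions. Put
$$W=\sum_jb_j\mathbf 1\{a_j\notin\mathcal N\},\qquad Y_+=\sum_jb_j\varepsilon_j\lambda_{a_j},\qquad Y_-=\sum_jb_j\varepsilon_j(1-\lambda_{a_j}).$$
Compare with $a$ in environment $+$ and with $a'$ in environment $-$. For small $\varepsilon$,
$$\mathrm{Reg}_\pm\ge\tfrac{\varepsilon_0}2\,\mathbb E_\pm W+\mathbb E_\pm Y_\pm.$$
Batch $j$ adds at most $C\varepsilon_j^2$ to the divergence $\mathrm{KL}(P_+\|P_-)$ between the transcripts. It adds nothing in a hopeless game, and nothing in a hard game if $a_j\in\mathcal N$.

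Suppose that, for a target $U$,
$$\sum_jb_j\varepsilon_j\le\varepsilon U\ \text{ surely},\qquad\mathbb E\sum_jb_j\varepsilon_j\ge\frac{\varepsilon U}2,\qquad\mathrm{KL}(P_+\|P_-)\le2C\varepsilon^2\Big(1+\frac{\mathbb E_+W}U\Big).\tag{11}$$
Then the regret is $\Omega(U)$ in one of the two environments. This is immediate if $\mathbb E_+W\ge U$. Otherwise, for small $\varepsilon$, Pinsker's inequality bounds the total variation distance by $1/4$, so $\mathbb E_+Y_++\mathbb E_-Y_-\ge\varepsilon U/2-\varepsilon U/4$.

**Batch-aware learners.** The following choices satisfy (11).

- Easy games: $U=\|b\|_2$ and $\varepsilon_j=\varepsilon b_j/U$.
- Hard games: $U=\|b\|_{3/2}$ and $\varepsilon_j=\varepsilon\sqrt{b_j/U}$.
- Hopeless games: $U=T$ and $\varepsilon_j=\varepsilon$.

**Batch-oblivious learners in hard games.** Take $U=\rho$ and $\psi(x)=\min\{1,Tx/\rho^2\}$. By (9),
$$\sum_jb_j\psi(b_j)=\rho,\qquad\sum_j\psi(b_j)^2\le T/\rho.$$
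Present the batches in uniformly random order. Set $\varepsilon_j=\varepsilon\psi(b_j)$ if at most $T/2$ rounds precede batch $j$, and $\varepsilon_j=0$ otherwise. For any order, each batch meets this condition either in that order or in its reverse. This gives the first two parts of (11).

Now suppose that at most $T/2$ rounds have passed and $m$ batches remain. The next length is uniform among the remaining ones and is independent of $a_j$. Hence
$$\mathbb E[\varepsilon_j^2\mid\text{past},a_j]\le\frac{\varepsilon^2T}{\rho m}\le\frac{2\varepsilon^2}\rho\,\mathbb E[b_j\mid\text{past},a_j].$$
Summing over the batches with $a_j\notin\mathcal N$ gives the last part of (11). Some order therefore forces regret $\Omega(\rho)$.

### C.3 The Price of Obliviousness

Only hard games remain. Apply $\min\{x,y\}\le\sqrt{xy}$ to each term of (9). This gives $\rho\le T^{1/4}\|b\|_{3/2}^{3/4}$. Since $\|b\|_{3/2}\ge T^{2/3}$,
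$$\frac{\rho}{\|b\|_{3/2}}\le\Big(\frac T{\|b\|_{3/2}}\Big)^{1/4}\le T^{1/12}.$$
Conversely, take $\lfloor T^{1/4}\rfloor$ batches of length $\lfloor\sqrt T\rfloor$ and fill the rest of the horizon with unit batches. Then $\|b\|_{3/2}\le(2T)^{2/3}$, while (9) gives $\rho=\Omega(T^{3/4})$. This completes the proof of Theorem 2. ∎

## D Necessity of Decoys

*Proof of Proposition 1.* The outcomes are the labels $0$ and $1$ and an idle outcome. An action is a pair $(v,e)\in\{0,1\}^2$, consisting of a prediction and a query bit. It loses $\frac e2+\frac14\mathbf 1\{z=1-v\}$, and it reveals $z$ if $e=1$ and nothing otherwise. Comparator $\pi\in\{0,1\}$ loses $\mathbf 1\{z=1-\pi\}$.

**The unbatched game.** Query each round independently with probability $p$, and predict the last label seen. Let $M$ and $M_\pi$ count the mistakes of the learner and of $\pi$. Let $M'$ and $M'_\pi$ count those in queried rounds. Then $M'\le2M'_\pi+1$.

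Put $L=\log(2/\delta)$. By the multiplicative Chernoff bounds for adapted sequences, with probability at least $1-\delta$ there are $O(pn+L)$ queries and, for both comparators,
$$pM\le\tfrac43M'+O(L),\qquad M'_\pi\le\tfrac32pM_\pi+O(L).$$
Hence $M/4-M_\pi=O(L/p)$. Taking $p=\sqrt{L/n}$ gives regret $O(\sqrt{nL})$ when $n\ge L$, and the bound is trivial when $n<L$.

**The batched game.** Let $T=k^3$ with $k\ge2$. Take $k$ long batches of length $k$, all carrying the same uniformly random label $y$. Add $T-k^2$ idle unit batches, and order all $B\ge T/2$ batches at random. Then $\|b\|_2^2\le2T$, and comparator $y$ has zero loss.

If the expected number of queried batches is at least $k^2/16$, the regret is at least $k^2/32$. Suppose that it is smaller. Given the past, each of the first $\lceil B/2\rceil$ batches is long with probability at most $4/k^2$. So the learner queries a long batch among them with probability at most $1/4$. By symmetry under reversal, they include at least $k/2$ long batches with probability at least $1/2$.

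Thus, with probability at least $1/4$, the first $\lceil B/2\rceil$ batches include at least $k/2$ long ones and none of these is queried. Neither this event nor the predictions made on it in those batches depend on $y$. The expected regret is therefore at least $\frac14\cdot\frac k2\cdot\frac12\cdot\frac k4=\Omega(T^{2/3})$. ∎
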